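# Cutoff for the Gibbs Sampler in Bayesian Matrix Completion from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian matrix completion is commonly computed by a Gibbs sampler that redraws the two factors of a low-rank matrix in turn. We determine the mixing time of this sampler, unmodified and started from the prior. Consider an $n\times n$ matrix of fixed rank drawn from the model, with noise variance $\sigma^2$ and sampling probability $p$, where $pn=n^{\nu+o(1)}$ for some $\nu\in(0,1]$. The factors reach the posterior in total variation within $(1+o(1))\,pn\log n/(8\sigma^2)$ sweeps. If $p\to0$, their product does so within $(1+o(1))\,pn\log(1/p)/(8\sigma^2)$ sweeps. Unless $1/\nu$ is an even integer, we prove that both times are sharp and compute the limiting profile of each cutoff. The proof builds on an idea of Sun and Luo: compare each iterate with a factorization chosen according to that iterate. Here the matrix being factorized is a moving posterior sample, and the drift of the chosen factorization sets the mixing time.

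## 1 Introduction

Many uses of matrix completion call for error bars as well as predictions. A standard way to obtain them is Bayesian probabilistic matrix factorization [2]. The unknown matrix is written as $XY^T$ with $X,Y\in\mathbb R^{n\times r}$, and the factors receive Gaussian priors. Given noisy entries $A_{ij}$, $(i,j)\in\Omega$, the posterior is
$$\pi(X,Y)\propto\exp\Big(-\frac{1}{2\sigma^2}\|\mathcal P_\Omega(A-XY^T)\|_F^2-\frac12\|X\|_F^2-\frac12\|Y\|_F^2\Big).\tag{1}$$
Given either factor, the rows of the other are independent Gaussian vectors. Alternating between the two conditional laws is therefore cheap and easy to parallelize.

How long this sampler must run is much less clear. The density (1) is not log-concave, a random start carries almost no information about the signal, and every sweep reuses the same observations. Moreover, the likelihood is invariant under the non-compact family of maps $(X,Y)\mapsto(XG^{-T},YG)$, $G\in GL(r)$.

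### 1.1 Our contributions

We answer this question for data drawn from the model, with $n^{1+\nu+o(1)}$ observations for any fixed $\nu\in(0,1]$.

1) **Mixing from a random start.** The plain sampler converges to the whole posterior in polynomial time. It needs no spectral initialization, truncation or added move.

2) **The exact mixing time.** For all exponents except $\nu=\frac12,\frac14,\frac16,\dots$, we find the leading constant, the window and the limit profile (Theorem 3.1). The number of sweeps grows in proportion to the number of observations per row.

3) **The completed matrix also mixes slowly.** One might expect the ambiguity of the factorization to be harmless for $XY^T$. In fact the product has its own, earlier, cutoff, which for $\nu<1$ is of the same order (Theorem 3.2).

### 1.2 Related works

**Bayesian matrix completion.** Statistical guarantees for factorization priors are given in [3], where the estimator is computed by Gibbs sampling. Posterior symmetries are identified as an obstacle to sampling in [5]. Ceriani, Pandolfi and Zanella [4] bound coupling times for Gaussian targets and study factorization models empirically. Tolbert [12] works with nuclear norm regularization. In the additive analogue of (1), which is Gaussian, slow mixing of the plain Gibbs sampler is understood [6, 7]. We know of no published result that determines the mixing time for (1).

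**Sampling low-rank posteriors.** The closest work is that of Moitra and Risteski [8]. They prove polynomial mixing of Langevin dynamics for the symmetric factorization $XX^T$, including completion, with polynomially small noise and a start near the optimum. Their symmetry group is compact.

For fully observed symmetric rank-one models, there is a diffusion sampler with Wasserstein guarantees [9], and Glauber dynamics mixes from a spectral start [11]. Gheissari, Grant and Yu [10] prove fast mixing of spherical Langevin dynamics from a random start, and leave cutoff at low temperature open. Our setting has missing entries, constant noise, any fixed rank and a non-compact symmetry.

**Non-convex optimization.** Sun and Luo [1] prove recovery by alternating minimization and other methods, without resampling, for a regularized objective with spectral initialization. They do not consider sampling.

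### 1.3 Proof Overview and Techniques

**Basic idea: a moving comparison point.** In [1], an incoherent iterate is compared with a factorization of the true matrix selected according to that iterate. The resulting inequality holds only relative to a reference that is independent of $\Omega$, so it seems unsuited to coupling two chains. However, a posterior sample has the same joint law with the data as the truth. This is the Nishimori identity [14]. A stationary copy of the sampler is therefore a valid reference at every step.

**Local geometry.** We write the iterate as $(V+\Delta)e^SO$, where $V$ is the stationary copy, $V^T\Delta=0$, $S$ is symmetric and $O$ is orthogonal. A spectral estimate for the sampling graph, as in [1, 13], shows that $\Delta$ contracts quickly. The imbalance $S$ is corrected only by the prior, and $\tanh S$ decays at an explicit slow rate.

**The random start.** The sampler finds the signal in a bounded number of steps, but typically arrives with a diverging imbalance. We analyze this phase by freezing finitely many $r\times r$ matrices and applying leave-one-out and sign-symmetry arguments. Related arguments appear in [16].

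**From distance to total variation.** We steer the sampler onto the stationary copy by a change of measure, in the manner of [17]. The cost of steering matches an explicit test statistic.

### 1.4 Other Remarks

We treat square matrices, fixed hyperparameters and a correctly specified model. The hyperpriors of [2] and degrees $pn=n^{o(1)}$ are not covered. When $1/\nu$ is even, we prove the upper bounds only.

### 1.5 Notations and organization

Rows of $X$ are written as column vectors $x_i$. We use $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm of a row, and $V^\dagger$ for the pseudoinverse. The operator $\mathcal P_\Omega$ zeroes the entries outside $\Omega$, and $\Omega_i=\{j:(i,j)\in\Omega\}$.

We write $x\prec y$ if $x\le(\log n)^Cy$ for a constant $C$ and large $n$. The exponents in a conclusion depend only on $r,\sigma,\nu$ and the constants in the hypotheses. For matrices, $O_\prec(\cdot)$ refers to the Frobenius norm. We write $G\asymp b$ if every singular value $s$ of $G$ satisfies $b\prec s\prec b$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every inverse power of $n$.

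Section 2 describes the model and Section 3 derives the theorems from two lemmas. These are proved in Sections 4 and 5. Auxiliary proofs are in the appendices.

## 2 Problem Formulation and Algorithms

### 2.1 Assumptions

Fix $r\ge1$, $\sigma>0$ and $\nu\in(0,1]$. Let $X^*,Y^*\in\mathbb R^{n\times r}$ and $E\in\mathbb R^{n\times n}$ have independent standard Gaussian entries. Put $M=X^*Y^{*T}$ and $A=M+\sigma E$. Independently, each position belongs to $\Omega$ with probability $p$. The *data* are $(\Omega,\mathcal P_\Omega A)$. Set
$$d=pn=n^{\nu+o(1)},\qquad \rho=d^{-1/2},\qquad \lambda=\sigma^2/d,\qquad \eta=\rho^{1/4}.$$

Let $N=\rho(\mathcal P_\Omega A-pM)$ and $N^\circ=\rho(\mathbf 1_\Omega-p\mathbf 1\mathbf 1^T)$, where $\mathbf 1_\Omega$ is the indicator matrix of $\Omega$. For any array $F=(F_j)_{j\le n}$ of vectors or matrices,
$$\frac1d\sum_{j\in\Omega_i}F_j=\frac1n\sum_jF_j+\rho\,(N^\circ F)_i.\tag{2}$$

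**Claim 2.1.** *W.o.p. the rows of $X^*,Y^*$ are $\prec1$, the matrices $X^{*T}X^*/n$ and $Y^{*T}Y^*/n$ equal $I+O_\prec(\rho)$, and $\|N\|+\|N^\circ\|\prec1$. If a vector $v$ is independent of row $i$ of $(N,N^\circ)$ given $X^*,Y^*$, then w.o.p. $|(Nv)_i|+|(N^\circ v)_i|\prec\|v\|_\infty$.*

The first two statements are standard Gaussian estimates. For the others, truncate $E$ at $\log n$ and condition on $X^*,Y^*$. The entries of each of $N,N^\circ$ are then independent and centered, with size $\prec\rho$ and variance $\prec1/n$. The scalar and matrix Bernstein inequalities [19] apply. From now on we work on the event in the first sentence of the claim.

### 2.2 Algorithm

Define
$$H_i(Y)=\sigma^2I+\sum_{j\in\Omega_i}y_jy_j^T,\qquad \mu_i(Y)=H_i(Y)^{-1}\sum_{j\in\Omega_i}A_{ij}y_j.$$

| Algorithm 1 (Gibbs sampler) |
|---|
| **Initialization:** draw $Y_0$ from the prior, independently of everything else. |
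| **Sweep $k$:** draw the rows of $X_k$ independently from $\mathcal N\big(\mu_i(Y_{k-1}),\sigma^2H_i(Y_{k-1})^{-1}\big)$. Then draw $Y_k$ given $X_k$ in the same way, with the data transposed. |

We index half-steps by $t$, setting $Z_{2k}=Y_k$ and $Z_{2k-1}=X_k$. Formulas are written for even $t$. For odd $t$, transpose $\Omega,A,N,N^\circ$ and exchange $X^*$ with $Y^*$.

As in [15], a half-step solves a randomly perturbed least squares problem. For fresh standard Gaussian matrices $W\in\mathbb R^{n\times n}$ and $g\in\mathbb R^{n\times r}$, let $T(Y)$ have rows
$$T(Y)_i=H_i(Y)^{-1}\Big(\sum_{j\in\Omega_i}(A_{ij}+\sigma W_{ij})y_j+\sigma^2g_i\Big).\tag{3}$$
These rows have the required means and covariances. For orthogonal $O$, the matrices $T(YO^T)O$ and $T(Y)$ have the same law. We write $T_t$ for the map with noise $(W_t,g_t)$.

## 3 Main Results

Laws in the theorems are conditional on the data, and $o_P(1)$ refers to the randomness of the data. Put
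$$\mathsf F(c)=\operatorname{erf}\big(\sqrt{r/2}\;e^{-c}\big).$$
This function decreases from $1$ to $0$ as $c$ runs over $\mathbb R$.

**Theorem 3.1 (Cutoff for the factors).** *Fix $c\in\mathbb R$ and let $k=\big\lfloor\frac{pn}{8\sigma^2}(\log n+2c)\big\rfloor$. Then*
$$d_{TV}\big(\mathrm{Law}(X_k,Y_k),\pi\big)\le\mathsf F(c)+o_P(1).$$
*If $1/\nu$ is not an even integer, this distance converges to $\mathsf F(c)$ in probability.*

**Theorem 3.2 (Cutoff for the product).** *Suppose $p\to0$. Fix $c\in\mathbb R$ and let $k=\big\lfloor\frac{pn}{8\sigma^2}\big(\log(\sigma^2/p)+2c\big)\big\rfloor$. Both conclusions of Theorem 3.1 hold for the distance between $\mathrm{Law}(X_kY_k^T)$ and the posterior law of $XY^T$.*

### 3.1 Proof of Theorem 3.1 and main lemmas

**Coordinates.** If $G=V^\dagger Y$ is invertible, its polar decomposition $G=e^SO$ gives
$$Y=(V+\Delta)e^SO,\qquad V^T\Delta=0.$$
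We call $(\Delta,S,O)$ the coordinates of $Y$ relative to $V$, and set
$$a=\|\Delta\|_F/\sqrt n,\qquad D=\lambda\sinh(2\|S\|).$$

**The coupling.** Fix an even integer $t_1\ge1/\nu+4$. Put $V_{t_1}=Y^*$, and for $t\ge t_1$ let
$$V_{t+1}=T_t(V_t),\qquad Z_{t+1}=T_t(Z_tO_t^T)O_t.\tag{4}$$
Here $(\Delta_t,S_t,O_t)$ are the coordinates of $Z_t$ relative to $V_t$, with $O_t=I$ if they are undefined. Given the data, $Z$ follows Algorithm 1 and $V$ is stationary.

Call $Y$ *regular* if its rows are $\prec1$ and $\max_i\|d^{-1}\sum_{j\in\Omega_i}y_jy_j^T-I\|\prec\rho$. Regularity survives perturbations of Frobenius norm at most $1$. Call $(V,W,g)$ *good* if $V$ is regular, the rows of $g$ and of $U=T(V)$ are $\prec1$, and
$$\Big\|\frac{V^TV}n-I\Big\|+\Big\|\frac{U^TU}n-I\Big\|+\frac{\|U^Tg\|}n+\frac{\|\mathcal P_\Omega(A+\sigma W-UV^T)\|}d\prec\rho.$$

**Claim 3.1.** *W.o.p., for all $t_1\le t\le n^2$, both $(V_t,W_t,g_t)$ and $(V_t,0,0)$ are good, and the rows of $V_{t+1}-\mu(V_t)$ are $\prec\rho$.*

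The first lemma reduces a half-step to the scalar map
$$\psi(z)=-z+\log\frac{1+\lambda}{1+\lambda e^{-2z}}.$$

**Lemma 3.1 (Local geometry).** *Let $(V,W,g)$ be good and $U=T(V)$. Let $Y=(V+\Delta)e^S$, where $V^T\Delta=0$, $V+\Delta$ is regular, $a\le\rho^{1/2}$ and $D\prec1$. Put $\epsilon=\rho^{1/2}a+\rho D$. Then*
$$T(Y)=(U+R)e^{\psi(S)},\qquad R=-\tfrac{\lambda}{1+\lambda}\,g(I-e^{-S})+O_\prec(\epsilon\sqrt n).\tag{5}$$
*Moreover $\|U^\dagger R\|\prec\epsilon$. With primes denoting coordinates of $T(Y)$ relative to $U$,*
$$a'\le2\|R\|_F/\sqrt n\prec\rho^{1/2}a+\min\{\rho,D\},$$
*and the eigenvalues of $S'$ match those of $\psi(S)$ within $O_\prec(\epsilon)$.*

The second lemma describes the trajectory from the random start.

**Lemma 3.2 (Trajectory).** *Let $t=t(n)$ satisfy $\lambda t\to\infty$ and $\lambda t\le\log n$. With probability $1-o(1)$,*
$$a_t\prec\lambda e^{-2\lambda t},\qquad\|S_t\|\le(1+o(1))e^{-2\lambda t}.$$
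*If $1/\nu$ is not an even integer, then also $S_t=(-1)^te^{-2\lambda t}(I+o(1))$.*

We need two Gaussian comparisons. The second is the adaptive composition rule known in differential privacy [18]. Claims 3.1–3.3 are proved in Appendix A.

**Claim 3.2.** *Fix the data and $V$, with $(V,0,0)$ good.*

*(a) If $Y=(V+\Delta)e^S$ with $V^T\Delta=0$ and $a+D\prec\sqrt{\lambda/n}$, then $d_{TV}\big(T(Y)e^{-\psi(S)},T(V)\big)=o(1)$.*

*(b) If $C$ is symmetric and $\|C\|=O(\sqrt{\lambda/n})$, then $d_{TV}\big(T(V)(I+C),T(V)\big)\le\operatorname{erf}\big(\sqrt{n/(8\lambda)}\,\|C\|_F\big)+o(1)$.*

**Claim 3.3.** *Let $\xi_t$ be finitely many standard Gaussian vectors, each independent of the past. Let $h_t$ depend only on the past, with $\sum_t|h_t|^2\le B^2$ surely. There is a probability measure, within total variation $\operatorname{erf}(B/\sqrt8)$ of the original one, under which each $\xi_t+h_t$ is standard Gaussian given the past.*

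*Proof of Theorem 3.1.* Put $B=2\sqrt r\,e^{-c}$, so that $\mathsf F(c)=\operatorname{erf}(B/\sqrt8)$.

**Upper bound.** Since $Y_k$ is drawn from its posterior conditional law, it suffices to treat $X_k=Z_{t_f}$, where $t_f=2k-1$. Let
$$q=1-2\lambda,\qquad w_j=q^{-j}-q^j,\qquad\kappa_j=q-w_{j-1}/w_j,\qquad J=\lceil\lambda^{-1}\log\log n\rceil.$$
Then $\kappa_jw_j=(1-q^2)q^{j-1}$ and $w_j\ge4\lambda j$. Hence
$$0\le\kappa_j\le1/j,\qquad\sum_j(\kappa_jw_j)^2\le4\lambda.\tag{6}$$

Define a steered chain that agrees with $Z$ up to time $t_f-J$. At time $t_f-j$, for $j=J,\dots,2$, write its state as $YO$ with $Y=(V+\Delta)e^S$. Its next state is
$$\big(T(Y)+\kappa_j\,\mu(Y)S\big)O.\tag{7}$$
The last half-step is not steered.

Let $\Phi=\|S\|_F+\eta a$ and $\omega=\sqrt{r/n}\,e^{-c}$. We claim that, with probability $1-o(1)$,
$$\Phi\le(1+o(1))\,\omega w_j,\qquad a\le n^{-1/2}\qquad\text{at time }t_f-j,\quad 1\le j\le J.\tag{8}$$
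For $j=J$ this is Lemma 3.2. Suppose $\Phi\le2\omega w_j$ and $a\le n^{-1/2}$, and write $\kappa=\kappa_j$. Then $V+\Delta$ is regular and $\|S\|\prec n^{-1/2}\le\rho$. Lemma 3.1 with zero noise, together with Claim 3.1, gives $\mu(Y)=U+O_\prec(\rho\sqrt n)$. For an eigenvalue $z$ of $S$,
$$\log\big(e^{\psi(z)}+\kappa z\big)=-(q-\kappa)z+O_\prec\big(\rho(\lambda+\kappa)|z|\big).$$
Substituting (5) into (7) therefore yields
$$\|S'\|_F\le(q-\kappa)\|S\|_F+O_\prec\big(\rho^{1/2}a+\rho(\lambda+\kappa)\|S\|_F\big),\qquad a'\prec\rho^{1/2}a+(\lambda+\kappa)\|S\|_F.$$
Since $(\lambda+\kappa_j)w_j\prec\lambda$, we get $a'\le n^{-1/2}$. Since $q-\kappa\ge1/3$, we also get
$$\Phi'\le\frac{w_{j-1}}{w_j}\big(1+O_\prec(\eta)(\lambda+\kappa_j)\big)\Phi.$$
As $\sum_{j\le J}(\lambda+\kappa_j)\prec1$, this proves (8).

At time $t_f-1$ we have $\Phi\prec\lambda/\sqrt n$, so $a+\|S\|=o(\sqrt{\lambda/n})$. By both parts of Claim 3.2, the last half-step can be coupled so that the steered chain ends at a rotation of $V_{t_f}$ with probability $1-o(1)$.

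The shift in (7) amounts to shifting the Gaussian vector $(W,g)$ by a vector that depends only on the past. The smallest such vector has squared length
$$\frac{\kappa_j^2}{\sigma^2}\sum_i(S\mu_i)^TH_i(Y)(S\mu_i)=(1+o(1))\frac n\lambda\kappa_j^2\|S\|_F^2.$$
By (6) and (8), these lengths sum to at most $(1+o(1))4n\omega^2=(1+o(1))B^2$. Fix $B'>B$, and stop steering if the sum would exceed $B'^2$ or the coordinates are undefined. This happens with probability $o(1)$.

Apply Claim 3.3 conditionally on the history up to time $t_f-J$. Under the new measure the steered chain follows Algorithm 1. Thus, uniformly over rotation-invariant sets, the law of $X_k$ differs from its posterior law by at most $\operatorname{erf}(B'/\sqrt8)+o_P(1)$. Both laws are rotation-invariant, so such sets determine their total variation distance. Now let $B'\downarrow B$.

**Lower bound.** Consider the statistic $(\|Y\|_F^2-\|X\|_F^2)/(2\sqrt{rn})$. Averaged over the data, the stationary pair has the prior law, so its statistic converges to $\mathcal N(0,1)$. For $t\in\{2k-1,2k\}$, Lemma 3.2 gives
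$$\|Z_t\|_F^2=\operatorname{tr}\big(e^{2S_t}(V_t^TV_t+\Delta_t^T\Delta_t)\big)=\|V_t\|_F^2+2(-1)^tr\sqrt n\,e^{-c}+o(\sqrt n).$$
So the statistic of $(X_k,Y_k)$ converges to $\mathcal N(B,1)$. Thresholding at $B/2$ shows that the expected distance is at least $\mathsf F(c)-o(1)$. With the upper bound, this gives convergence in probability. $\Box$

### 3.2 Proof of Theorem 3.2

Here $e^{-4\lambda k}=(1+o(1))e^{-c}/\sqrt{\lambda n}\to0$. Let $S=S_{2k-2}$ and $O=O_{2k-2}$. By Lemma 3.2, $a+D\prec\sqrt{\lambda/n}$ at time $2k-2$.

Use Claim 3.2(a) to couple each of the next two half-steps; in the second, $\Delta=0$. With probability $1-o(1)$,
$$X_k=V_{2k-1}e^{\psi(S)}O,\qquad Y_k=V_{2k}e^{\psi(\psi(S))}O.$$
Since $z+\psi(z)=(2+o(1))\lambda z$ as $z\to0$, it follows that
$$X_kY_k^T=V_{2k-1}(I+C)V_{2k}^T,\qquad C=-2\lambda S+o(\lambda\|S\|).$$
The matrix $C$ is determined before $V_{2k}$ is drawn, and $\|C\|_F\le(2+o(1))\sqrt{r\lambda/n}\,e^{-c}$. Claim 3.2(b) gives the upper bound.

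For the lower bound, use the statistic
$$\Upsilon(P)=\frac{\langle\mathcal P_\Omega(A-P),P\rangle}{\sigma\sqrt{dnr}}.$$
Let $P=V_{2k-1}V_{2k}^T$ and $P'=V_{2k-1}CV_{2k}^T$. Given $P$ and $\Omega$, the observed entries of $A-P$ are independent $\mathcal N(0,\sigma^2)$. Goodness gives $\|\mathcal P_\Omega P\|_F^2=(1+o(1))dnr$, so $\Upsilon(P)$ converges to $\mathcal N(0,1)$. It also gives
$$\langle\mathcal P_\Omega P',P\rangle=dn\big(\operatorname{tr}C+o(\|C\|)\big),\qquad|\langle\mathcal P_\Omega(A-P),P'\rangle|\prec\sqrt d\,n\|C\|,\qquad\|\mathcal P_\Omega P'\|_F^2\prec dn\|C\|^2.$$
When $1/\nu$ is not even, $C=-2\sqrt{\lambda/n}\,e^{-c}(I+o(1))$. Hence $\Upsilon(P+P')=\Upsilon(P)+B+o(1)$, and we conclude as in Theorem 3.1. $\Box$

## 4 Proof of Lemma 3.1

### 4.1 Preliminary analysis

Following the idea of [1], we compare $(T(Y),Y)$ with the factorization $(Ue^{-S},Ve^S)$ of $UV^T$. Let $\delta_j$ be the rows of $\Delta$, and put
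$$\tilde y_j=v_j+\delta_j,\qquad\varepsilon_i=e^ST(Y)_i-u_i,\qquad e_{ij}=A_{ij}+\sigma W_{ij}-u_i^Tv_j,\qquad\Lambda=\lambda e^{-2S}.$$
With sums over $j\in\Omega_i$, equation (3) for $V$ and for $Y$ reads
$$\sum_je_{ij}v_j=\sigma^2(u_i-g_i),$$
$$\sum_j\big(e_{ij}-u_i^T\delta_j-\varepsilon_i^T\tilde y_j\big)\tilde y_j=\sigma^2\big(e^{-2S}(u_i+\varepsilon_i)-e^{-S}g_i\big).$$
Subtracting and dividing by $d$ gives the exact identity
$$\Big(\Lambda+\frac1d\sum_j\tilde y_j\tilde y_j^T\Big)\varepsilon_i=m_i+\phi_i,\tag{9}$$
where
$$m_i=(\lambda I-\Lambda)u_i-\lambda(I-e^{-S})g_i,\qquad\phi_i=\frac1d\sum_je_{ij}\delta_j-\frac1d\sum_j\tilde y_j\delta_j^Tu_i.$$

### 4.2 Upper bounds on the error terms

Let $m,\phi,\varepsilon$ be the matrices with these rows. Goodness gives $\|m\|_F\prec D\sqrt n$, and it bounds the first term of $\phi$ by $O_\prec(\rho a\sqrt n)$.

For the second term, apply (2) with $F_j=\tilde y_j\delta_j^T$. The fluctuation contributes $O_\prec(\rho a\sqrt n)$, because $\|N^\circ\|,|\tilde y_j|,|u_i|\prec1$. The mean is $(V+\Delta)^T\Delta/n=\Delta^T\Delta/n$, which contributes $O(a^2\sqrt n)$. Our choice of factorization has removed its linear part. Therefore $\|\phi\|_F\prec\rho^{1/2}a\sqrt n$.

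By regularity, the matrix on the left of (9) is $I+\Lambda+O_\prec(\rho)$. Thus $\varepsilon=m(I+\Lambda)^{-1}+O_\prec(\epsilon\sqrt n)$. Since $\|\Lambda\|\le2D+\lambda\prec1$,
$$T(Y)e^S=U+\varepsilon=\Big(U-\tfrac\lambda{1+\lambda}g(I-e^{-S})+O_\prec(\epsilon\sqrt n)\Big)(1+\lambda)(I+\Lambda)^{-1}.$$
This is (5).

### 4.3 The new coordinates

We have $\lambda\|I-e^{-S}\|\prec\min\{\rho,D\}$ and $\|U^\dagger g\|\prec\rho$. These give the bounds on $R$ and on $\Gamma=U^\dagger R$. Finally,
$$U^\dagger T(Y)=(I+\Gamma)e^{\psi(S)},\qquad\Delta'=(I-UU^\dagger)R(I+\Gamma)^{-1}.$$
Multiplication by $I+\Gamma$ changes each singular value by a factor in $[1-\|\Gamma\|,1+\|\Gamma\|]$. The remaining assertions follow. $\Box$

## 5 Proof of Lemma 3.2

### 5.1 Incoherence of the iterates

Define
$$K_t=Z_t^TZ_t/n+\lambda I,\qquad\hat Z_t=Z_tK_t^{-1/2},\qquad\Theta_t=Y^{*T}\hat Z_t/n.$$
For $Y\in\mathbb R^{n\times r}$, put $f_i(Y)=\sum_jN^\circ_{ij}y_jy_j^T$. We call $Y$ *incoherent* if
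$$[Y]:=\max_i\big(|y_i|+|(NY)_i|+\|f_i(Y)\|\big)\prec1.$$

By (2), $H_i(Z_t)=d\,K_t^{1/2}\big(I+\rho f_i(\hat Z_t)\big)K_t^{1/2}$. A half-step therefore has the exact form
$$Z_{t+1}=(X^*\Theta_t+\rho\,\Xi_t)K_t^{-1/2},\qquad\Xi_t=\Psi_t(\hat Z_t,\Theta_t),\tag{10}$$
where, with $f_i=f_i(Y)$,
$$\Psi_t(Y,\Theta)_i=(I+\rho f_i)^{-1}\big((NY)_i-f_i\Theta^Tx_i^*\big)+\sigma(I+\rho f_i)^{-1/2}\zeta_{t,i}.$$
The matrices $\zeta_t$ are the standardized innovations of the chain. They are independent standard Gaussian matrices, independent of $(X^*,Y^*,\Omega,E,Z_0)$. For a general argument $Y$, set a row of $\Psi_t$ to zero if $I+\rho f_i$ is not positive definite.

With $Q_t=K_t^{-1/2}K_{t+1}^{-1/2}$, $\alpha_t=\Theta_tQ_t$ and $\gamma_t=\rho Q_t$, the sequence $L_t=\hat Z_t$ satisfies
$$L_{t+1}=X^*\alpha_t+\Psi_t(L_t,\Theta_t)\gamma_t.\tag{11}$$
We now regard the $r\times r$ matrices in (11) as free parameters. The following result is proved in Appendix B.

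**Proposition 5.1.** *Fix constants $\tau$ and $C_0$. Start (11) either from $L_0=Z_0\gamma_{-1}$, or from $L_{t_0}=0$ at a time $t_0\le n^2$. W.o.p., simultaneously for all such starts and all parameters of norm at most $(\log n)^{C_0}$, every iterate $L_t$ within $\tau$ steps of the start is incoherent and satisfies*
$$\frac1n\big\|X^{*T}\Psi_t(L_t,\Theta_t)\big\|\prec n^{-1/2}+\max_{s\le t}\|\Theta_s\|+\max_{s<t}\|\alpha_s\|.\tag{12}$$

### 5.2 Finding the signal

**Proposition 5.2.** *With probability $1-o(1)$, $a_{t_1}\prec\rho$ and $e^{S_{t_1}}\asymp b$ for a deterministic $b\in[1,1/\rho]$. If $1/\nu$ is not an even integer, $b$ exceeds a positive power of $n$.*

*Proof.* Define
$$\theta_t=\min\{1,n^{-1/2}\rho^{-t}\},\qquad\chi_t=\max\{\theta_t,\rho\},\qquad b_0=1,\qquad b_{t+1}=\chi_t/b_t.$$
Note that $\theta_{t+1}=\theta_t/\chi_t$. Let $t_*\le1/\nu+1$ be the first time at which $\theta_t\ge\rho$. Up to $t_*$, the sequence $b_t$ alternates between $1$ and $\rho$. For $t>t_*$ we have $\theta_t=1$ and $b_{t+1}=1/b_t$. It follows that $b_t\in[\rho,1/\rho]$ always, and
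$$b:=b_{t_1}=\max\{n^{1/2}\rho^j,\;n^{-1/2}\rho^{-j}\}=n^{|1-j\nu|/2+o(1)},$$
where $j$ is the even member of $\{t_*,t_*+1\}$. This $b$ has the stated properties.

We show by induction that $\Theta_t\asymp\theta_t$ and $K_t\asymp b_t^2$ for $t\le t_1$. For $t=0$, this holds because an $r\times r$ standard Gaussian matrix has smallest singular value at least $1/\log n$ with probability $1-o(1)$.

Suppose it holds through time $t$. For $s<t$ we then have $Q_s\asymp1/\chi_s$, so $\|\alpha_s\|\prec\theta_t$ and $\|\gamma_s\|\prec1$. By Proposition 5.1, the rows of $\Xi_t$ are $\prec1$ and $\|X^{*T}\Xi_t\|/n\prec\theta_t$. For $\tilde X=X^*\Theta_t+\rho\Xi_t$, this gives
$$X^{*T}\tilde X/n\asymp\theta_t,\qquad\theta_t\sqrt n\prec\sigma_{\min}(\tilde X),\qquad\|\tilde X\|\prec\chi_t\sqrt n.$$
Also $\tilde X=P+\sigma\rho\,\zeta_t+O_\prec(\rho^2\sqrt n)$, where $P$ is independent of $\zeta_t$. Projecting away the columns of $P$ shows that $\sigma_{\min}(\tilde X)\ge\sigma\rho\sqrt n/4$ w.o.p. Hence $\tilde X\asymp\chi_t\sqrt n$.

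By (10) and $b_{t+1}\ge\rho$, we obtain $K_{t+1}\asymp b_{t+1}^2$. Then $\Theta_{t+1}=(X^{*T}\tilde X/n)Q_t\asymp\theta_{t+1}$, which completes the induction.

At $t=t_1-1$ we have $\Theta_t\asymp1$, and (10) becomes
$$Z_{t_1}=\big(Y^*+O_\prec(\rho\sqrt n)\big)\Theta_tK_t^{-1/2}.$$
Since $V_{t_1}=Y^*$ and $\Theta_tK_t^{-1/2}\asymp b$, the proposition follows. $\Box$

### 5.3 Decay of the imbalance

**The scalar map.** We have $\psi(0)=0$ and $|\psi'|\le1$. With $w=e^{2z}$, direct calculation gives
$$\tanh\psi(z)=-\tanh z\cdot\frac{1-\lambda^2/w}{1+\lambda^2/w+4\lambda/(1+w)}.$$
If $\lambda e^{2|z|}\prec1$, the fraction equals $\exp\big(-\frac{4\lambda}{1+w}-\frac{2\lambda^2}w+O_\prec(\lambda^2)\big)=1+O_\prec(\lambda)$. Since $\frac1{1+w}=\frac{1-\tanh z}2$, the values of $\frac1{1+w}$ at $z$ and at $\psi(z)$ sum to $1+O_\prec(\lambda)$. Therefore
$$\tanh\psi(\psi(z))=\tanh z\cdot e^{-4\lambda-\delta(z)+O_\prec(\lambda^2)},\qquad0\le\delta(z)\le4\lambda^2e^{2|z|}.\tag{13}$$

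**An envelope.** By Proposition 5.2, $\lambda e^{2\|S_{t_1}\|}\le\ell$ for a fixed positive power $\ell$ of $\log n$. For real $t\ge t_1$, define $\bar z(t)$ by
$$\lambda e^{2\bar z(t_1)}=\ell,\qquad\tanh\bar z(t)=e^{-2\lambda(1-\eta)(t-t_1)}\tanh\bar z(t_1).$$
Put $\bar D=\lambda\sinh2\bar z$. Then $\bar z'=-(1-\eta)\bar D$, and for $\lambda t\le2\log n$,
$$\bar D(t)\asymp e^{-2\lambda t}(\lambda+1/t).\tag{14}$$
We prove by induction that, for even $t\le\lambda^{-1}\log n$,
$$\|S_t\|\le\bar z(t),\qquad a_t\le\min\{\rho^{1/2},\rho^{-1/8}\bar D(t)\}.\tag{15}$$
This holds at $t_1$. Along the way we maintain, at all times, the bounds $\lambda e^{2\|S_t\|}\le2\ell$ and $a_t\le\rho^{1/2}$, and the incoherence of $\hat Z_t$ with a fixed exponent.

**Step 1: Lemma 3.1 remains applicable.** Suppose the lemma has applied at the times $t_1\le s<t$, and the two bounds just stated hold through time $t$. Let $G_s=e^{S_s}O_s$. Then
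$$\tfrac12G_s^TG_s\preceq K_s\preceq(2+2\ell)G_s^TG_s,$$
so $G_sK_s^{-1/2}\asymp1$. By Section 4.3,
$$G_{s+1}G_s^T=(1+\lambda)(I+\Gamma)(I+\Lambda)^{-1}\asymp1.$$
Hence $\|Q_s\|\prec1$. As $\|\Theta_s\|\le2$, we get $\|\alpha_s\|\prec1$ and $\|\gamma_s\|\prec\rho$, with exponents that depend only on $\ell$.

Fix an integer $\tau>4/\nu$. For $t\le t_1+\tau$, Proposition 5.1 applied from time $0$ shows that $\hat Z_t$ is incoherent.

For later $t$, restart (11) from zero at time $t-\tau$, using the actual parameters. Proposition 5.1 bounds $[L_s]$ by $(\log n)^{C_1}$, with $C_1$ independent of $t$. Between incoherent arguments, $\Psi_s$ has Lipschitz constant $\prec1$ (Appendix B). Each step therefore multiplies $\|L_s-\hat Z_s\|_F$ by $O_\prec(\rho)$. We obtain $\|L_t-\hat Z_t\|_F\le1/n$, and so $[\hat Z_t]\le(\log n)^{C_1}+1$. In particular, the exponent does not grow with $t$.

Thus $V_t+\Delta_t=\hat Z_t(G_tK_t^{-1/2})^{-1}$ is incoherent. Its Gram matrix is $n(I+O_\prec(\rho))$, so (2) shows that it is regular.

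**Step 2: the envelope is preserved.** Assume (15) at time $t$. Lemma 3.1 gives
$$\|S_{t+1}\|\le\bar z(t)+O_\prec(\rho^{3/8}\bar D(t)),\qquad a_{t+1}\prec\min\{\rho,\bar D(t)\}.$$
Hence $\lambda e^{2\|S_{t+1}\|}\le2\ell$ and $D_{t+1}\le2\bar D(t)$, and the lemma applies again. With a suitable labeling $z_{t,i}$ of the eigenvalues of $S_t$,
$$z_{t+2,i}=\psi(\psi(z_{t,i}))+O_\prec(\rho^{3/8}\bar D(t)),\qquad a_{t+2}\prec\min\{\rho,\bar D(t)\}.\tag{16}$$
By (13), $|\psi(\psi(z_{t,i}))|\le\bar z(t+2+\eta)$. On the other hand,
$$\bar z(t+2)-\bar z(t+2+\eta)\ge\tfrac12\eta\,\bar D(t+3).$$
Since $\eta=\rho^{1/4}$, (14) shows that this margin exceeds the error in (16). So (15) holds at time $t+2$.

**Step 3: the exact rate.** Since $e^{2|z|}|\tanh z|\le2\sinh2|z|$, equations (13) and (16) give
$$\tanh z_{t+2,i}=e^{-4\lambda}\tanh z_{t,i}+O_\prec(\rho^{3/8}\bar D(t)).$$
By (14), the sum of $e^{2\lambda t}\bar D(t)$ over $t_1\le t\le\lambda^{-1}\log n$ is $\prec1$. Therefore, for even $t$,
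$$\tanh z_{t,i}=e^{-2\lambda t}\big(\tanh z_{t_1,i}+o(1)\big).$$
We always have $|\tanh z_{t_1,i}|\le1$. If $1/\nu$ is not even, Proposition 5.2 gives $\tanh z_{t_1,i}\to1$ for every $i$. When $\lambda t\to\infty$, this proves the assertions about $S_t$, while (14) and (16) give $a_t\prec\lambda e^{-2\lambda t}$. One more application of Lemma 3.1 covers odd $t$. $\Box$

## Appendix A. Proofs of the claims in Section 3

**Proof of Claim 3.1.** Given the data, $Y^*$ has its posterior law, and Gibbs updates preserve the posterior. Hence $(V_{t+1},V_t,\Omega,\mathcal P_\Omega A)$ has the law of $(X^*,Y^*,\Omega,\mathcal P_\Omega A)$.

Write $U=V_{t+1}$ and $V=V_t$. Claim 2.1 and (2) give the row bounds, the Gram bounds and the regularity of $V$. The matrix $\mathcal P_\Omega(A+\sigma W-UV^T)$ is a sum of two matrices, each distributed as $\sigma\mathcal P_\Omega E$. Its norm is $\prec\sqrt d$ by matrix Bernstein.

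The rows of $U-\mu(V)$ are conditionally Gaussian with covariance $\sigma^2H_i(V)^{-1}\preceq2\lambda I$, so they are $\prec\rho$. Since $\mu(V)$ is independent of $g$, we get $\|U^Tg\|\prec\sqrt n+\rho n$. Finally,
$$\|\mathcal P_\Omega((U-\mu(V))V^T)\|\le\|\mathbf 1_\Omega\|\max_i|u_i-\mu_i|\max_j|v_j|\prec d\rho.$$
So $(V,0,0)$ is good as well. A union bound over $t$ finishes the proof. $\Box$

**Proof of Claim 3.2.** The formula for equal covariances and Pinsker's inequality give, with an absolute implied constant,
$$d_{TV}\big(\mathcal N(m_1,\Sigma_1),\mathcal N(m_2,\Sigma_2)\big)\le\operatorname{erf}\Big(\frac{|\Sigma_2^{-1/2}(m_1-m_2)|}{\sqrt8}\Big)+O\big(\|\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}-I\|_F\big).$$
Take the second law to be that of $T(V)$. Its covariance is $\lambda(I+o(1))$ in spectral norm.

(a) Lemma 3.1 with zero noise shows that the means differ by $O_\prec(\epsilon\sqrt n)=o(\sqrt\lambda)$. Row $i$ of $T(Y)e^S$ has precision $\tilde H_i/\sigma^2$, where $\tilde H_i=\sigma^2e^{-2S}+\sum_{j\in\Omega_i}\tilde y_j\tilde y_j^T$. Since $\|\mathbf 1_\Omega\|\le2d$,
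$$d^{-2}\sum_i\|\tilde H_i-H_i(V)\|_F^2\prec n(D^2+a^2)\prec\lambda.$$
The further factor $e^{-S-\psi(S)}=I+O(D)$ adds $O(\sqrt nD)=o(1)$ to the covariance term.

(b) The mean shift $\mu(V)C$ has standardized length $(1+o(1))\sqrt{n/\lambda}\,\|C\|_F$. The covariance term is $O(\sqrt n\|C\|)=o(1)$. $\Box$

**Proof of Claim 3.3.** Append one Gaussian coordinate, with a shift chosen so that $\sum_t|h_t|^2=B^2$. Let $\mathcal M=\sum_t\langle h_t,\xi_t\rangle$. Successive conditioning gives $\mathbb E\,e^{y\mathcal M-y^2B^2/2}=1$ for all real $y$, so $\mathcal M\sim\mathcal N(0,B^2)$. Under the measure with density $e^{-\mathcal M-B^2/2}$, each $\xi_t+h_t$ is standard Gaussian given the past. The distance between the two measures is $\mathbb E(1-e^{-\mathcal M-B^2/2})_+=\operatorname{erf}(B/\sqrt8)$. $\Box$

## Appendix B. Proof of Proposition 5.1

**Lipschitz bounds.** W.o.p. all rows of $Z_0$ and of the $\zeta_t$ are $\prec1$. Row $i$ of $\Psi_t$ is a function of $((NY)_i,f_i(Y),\zeta_{t,i},\Theta)$. On any ball of radius $\prec1$ we have $\rho\|f_i\|\le1/2$, so this function and its Lipschitz constant are $\prec1$ there. If $Y,Y'$ have rows $\prec1$, Claim 2.1 gives
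$$\|N(Y-Y')\|_F^2+\sum_i\|f_i(Y)-f_i(Y')\|_F^2\prec\|Y-Y'\|_F^2.$$
Consequently, incoherence survives perturbations of size $O_\prec(1)$. Between incoherent arguments, the change in $\Psi_t$ is
$$O_\prec\big(\|Y-Y'\|_F+\|\zeta_t-\zeta_t'\|_F+\sqrt n\,\|\Theta-\Theta'\|\big).\tag{17}$$

**Incoherence for fixed parameters.** We use induction on $t$. Suppose $L_s$ is incoherent for $s<t$. Then the rows of $L_t$ are $\prec1$.

Fix an index $l$. Let $L^{(l)}$ be the same recursion with row $l$ of the matrices $N,N^\circ$ used at time $t$ set to zero. At times of the other parity, this zeroes column $l$.

Zeroing the row changes $NL_s$ by $|(NL_s)_l|\prec1$ in Frobenius norm. Zeroing the column changes it by at most $\|N\|\,|(L_s)_l|\prec1$. The same bounds hold for the array $(f_i(L_s))_i$. The Lipschitz bounds, applied a bounded number of times, give $\|L_t-L_t^{(l)}\|_F\prec1$.

Given $X^*,Y^*$, the matrix $L_t^{(l)}$ is independent of the deleted row. Claim 2.1 gives
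$$|(NL_t^{(l)})_l|+\|f_l(L_t^{(l)})\|\prec1\quad\text{w.o.p.}$$
The same bound then holds for $L_t$. A union bound over $l$ completes the induction.

**The overlap for fixed parameters.** Let $L^0$ be the recursion with the same $\gamma_s$ but with all $\alpha_s=\Theta_s=0$. By (17),
$$\|\Psi_t(L_t,\Theta_t)-\Psi_t(L_t^0,0)\|_F\prec\sqrt n\,\Big(\max_{s\le t}\|\Theta_s\|+\max_{s<t}\|\alpha_s\|\Big).$$
It remains to show that each entry of $X^{*T}\Psi_t(L_t^0,0)$ is $O_\prec(\sqrt n)$.

Condition on $X^*,Y^*,\Omega,E$. Such an entry is an odd function of the Gaussian vector formed by $Z_0$ and the $\zeta_s$. Consider the symmetric set on which these matrices obey their row bounds and all $L_s^0$ obey the incoherence bound just proved. On this set the function has Lipschitz constant $\prec\sqrt n$, by (17).

Extend the function to the whole space with the same Lipschitz constant, and take the odd part of the extension. The result has mean zero and agrees with the original function w.o.p. Gaussian concentration bounds it by $O_\prec(\sqrt n)$, which proves (12).

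**Uniformity.** There are boundedly many scalar parameters, so a $1/n$-net of their range has polynomial size. Take a union bound over the net and the starting times. By (17) and induction, moving from a net point to nearby parameters changes each iterate by $O_\prec(n^{-1/2})$. This preserves both conclusions. $\Box$
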